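# THE COST OF THE GAUSS–SOUTHWELL RULE: A SQUARE-ROOT LAW FOR BLOCK-COORDINATE METHODS

Claude

*Autonomous unpublished manuscript*

In this paper we study how many partial gradient evaluations are needed for greedy block selection. Let the variables form $m$ blocks, let each partial gradient be $L$-Lipschitz in the whole variable vector, and set $K=L\Delta/\varepsilon^2$, where $\Delta$ bounds the initial optimality gap. We define a randomized algorithm that, with high probability, satisfies the Gauss–Southwell rule within a factor of two at every iteration. It makes all partial gradients of norm at most $\varepsilon$ in $\tilde O(m+\sqrt m\,K)$ evaluations, against $O(mK)$ for the exact rule. For large $K$ and blocks of large dimension, we prove that every randomized method based on partial gradients alone needs $\Omega(m+\sqrt m\,K)$ evaluations, and that every deterministic method needs $\Omega(mK)$. For convex functions we obtain an $\varepsilon$-optimal point in $\tilde O(m+m^{3/4}\sqrt{LR^2/\varepsilon})$ evaluations, where $R$ bounds the block $\ell_1$-distance to a solution. All bounds count evaluations at arbitrary points, not arithmetic operations.

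*Keywords:* Unconstrained optimization; block-coordinate methods; Gauss–Southwell rule; evaluation complexity; lower bounds

## 1 INTRODUCTION

We are concerned with the minimization of a smooth function whose variables are divided into $m$ blocks, and whose gradient is available one block at a time.

The Gauss–Southwell rule updates the block with the largest partial gradient. Its iteration bounds can be much better than those of random selection [15,16], but each choice requires all $m$ partial gradients. Grippo and Sciandrone [9] point out this expense. After their Theorem 3.4 they suggest a cheaper, approximate rule based on partial gradients computed in earlier iterations. Their theory gives conditions for the convergence of such schemes, but does not say how much can be saved.

Efficient implementations have since been found for structured functions. They use sparsity and heaps [16], or nearest-neighbor and inner-product search in linear models [6,10]. Closest to the suggestion in [9] is the method of Stich, Raj and Jaggi [18]. It stores an approximate gradient with error bounds, and updates it by problem-dependent estimates of the cross derivatives, such as random projections of a data matrix. For a general smooth function we know of no bound with a sublinear number of partial gradient evaluations per greedy step.

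One might expect that no such bound exists, since a step in one block can raise the partial gradient of any other block. However, the interaction between blocks is symmetric. The effect of moving block $j$ on the derivative along a direction $v$ equals the effect of moving along $v$ on the partial gradient of block $j$. Thus *the blocks that have moved can be used to locate the changes they have caused elsewhere*.

From this observation we obtain the following results, assuming that each partial gradient is $L$-Lipschitz in the whole variable vector. We write $K=L\Delta/\varepsilon^2$, where $f(x^0)-\inf f\le\Delta$. The symbol $\tilde O$ hides logarithmic factors, and the upper bounds hold with high probability.

First, along any adaptively chosen sequence of block steps of length at most $\eta/L$, all $m$ partial gradients can be maintained within error $\eta$. After an initial full gradient, the average cost is $\tilde O(\sqrt m)$ evaluations per step (Theorem 4.1). This yields a Gauss–Southwell algorithm that makes every partial gradient of norm at most $\varepsilon$ in $\tilde O(m+\sqrt m\,K)$ evaluations (Theorem 5.1). The classical bound, for both exact greedy and random selection, is $O(mK)$.

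Then we show that the square root cannot be improved. For large $K$ and blocks of large dimension, every randomized method using only partial gradients needs $\Omega(m+\sqrt m\,K)$ evaluations. The bound becomes $\Omega(mK)$ for deterministic methods, and for methods that query only in the span of the partial gradients already received (Theorem 7.1). In the worst case, therefore, information collected at past iterates saves at most a constant factor, and additional random queries are essential.

For convex $f$ we also define an accelerated algorithm. It reaches $f(x)-\min f\le\varepsilon$ in $\tilde O(m+m^{3/4}\sqrt{LR^2/\varepsilon})$ evaluations, where $R\ge\sum_i\|x_i^*-x_i^0\|$ (Theorem 6.2). Accelerated random coordinate descent [1,11,15] has the bound $O(m\sqrt{L_{\max}\|x^*-x^0\|^2/\varepsilon})$, where $L_{\max}\le L$ is a common Lipschitz constant of the partial gradients with respect to their own blocks. If $x^*-x^0$ has $s$ nonzero blocks, our leading term is smaller, up to logarithms, when $sL/L_{\max}\ll\sqrt m$.

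Several ingredients come from other settings. Locating large entries by random signs is standard in data streams [5]. The dyadic schedule of Section 4 is borrowed from interior point methods [3,12], and a similar square-root balance occurs in variance reduction [7]. Powell and Toint [17] used symmetry to save gradient differences when estimating sparse Hessians. Our lower bounds build on the randomly embedded chains of [4,19].

Weak dependence on the dimension is also known for oracles that measure the entire gradient at once, namely function values [8] and stochastic gradients [20]. Partial gradients provide no such measurement directly. The new elements here are the probe of Section 3, which supplies one, and the construction of Section 7, which shows that no substantially better probe exists.

## 2 NOTATION

We write $x=(x_1,\dots,x_m)\in R^n$, with $x_i\in R^{n_i}$ and $m\ge2$. The partial gradient with respect to $x_i$ is $\nabla_if$. An *evaluation* is the computation of $\nabla_if(x)$ for one index $i$ and one point $x$. Besides the Euclidean norm $\|\cdot\|$ we use the dual pair of block norms

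$$\|x\|_1=\sum_{i=1}^m\|x_i\|,\qquad \|g\|_\infty=\max_i\|g_i\|.$$

A point is *$\varepsilon$-stationary* if $\|\nabla f(x)\|_\infty\le\varepsilon$. The letters $C,c$ denote positive absolute constants, and $\delta\in(0,1/2)$ is a failure probability. In Sections 3–6 the following assumption is in force.

**ASSUMPTION 1** The function $f$ is continuously differentiable, and $\|\nabla_if(x)-\nabla_if(y)\|\le L\|x-y\|$ for all $i$ and all $x,y\in R^n$.

This holds, in particular, if $\nabla f$ is $L$-Lipschitz. It implies that $\nabla f$ is $\sqrt mL$-Lipschitz and that

$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac L2\|d\|_1^2. \tag{1}$$

We will use the Gaussian Poincaré inequality [2]: an $a$-Lipschitz function of a standard Gaussian vector has variance at most $a^2$.

## 3 DETECTION OF CHANGES IN THE PARTIAL GRADIENTS

In this section we fix two points $x\ne y$ and set

$$d=y-x,\qquad \ell=\|d\|_1,\qquad g=\nabla f(y)-\nabla f(x).$$

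Our aim is to locate the large blocks of $g$ without computing them.

Given $v\in R^n$ and $h>0$, draw an index $j$ with probability $\|d_j\|/\ell$ and, independently, $s$ uniformly in $[0,1]$. The *probe along $v$* is the number

$$X(v)=\frac{\ell}{2h}\Big\langle\nabla_jf(x+sd+hv)-\nabla_jf(x+sd-hv),\ \frac{d_j}{\|d_j\|}\Big\rangle .$$

It costs two evaluations.

**PROPOSITION 3.1** *We have:*

(i) $\|g\|\le L\ell$;

(ii) $|EX(v)-\langle g,v\rangle|\le\sqrt mLh\|v\|^2$ *for every fixed $v$;*

(iii) $E[X(v)^2]\le L^2\ell^2$ *if $v$ is standard Gaussian and independent of $(j,s)$.*

*Proof* Consider

$$D(u)=f(y+u)-f(x+u)=\int_0^1\sum_j\langle\nabla_jf(x+sd+u),d_j\rangle\,ds.$$

The first expression shows that $\nabla D(0)=g$ and that $\nabla D$ is $2\sqrt mL$-Lipschitz. The second shows that $D$ is $L\ell$-Lipschitz, which gives (i). It also shows that $EX(v)=(D(hv)-D(-hv))/(2h)$. Then (ii) follows from

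$$|D(\pm hv)-D(0)\mp h\langle g,v\rangle|\le\sqrt mLh^2\|v\|^2.$$

For fixed $(j,s)$, the function $v\mapsto X(v)$ is odd and $L\ell$-Lipschitz. Its Gaussian mean is zero, so (iii) follows from the Poincaré inequality. ∎

**Algorithm TEST$(x,y,\eta)$**

*Data.* An integer $r\ge1$, $N=\lceil(320L\ell/\eta)^2\rceil$ and $h=\eta/(320\,n\sqrt mL)$.

*Step 1.* Perform $r$ independent trials. In each trial:

(a) draw a standard Gaussian $\xi\in R^n$;

(b) for $k=1,\dots,N$, draw $\sigma^k$ uniformly in $\{-1,1\}^m$ and compute a fresh probe $X_k$ along $v^k=(\sigma_1^k\xi_1,\dots,\sigma^k_m\xi_m)$;

(c) give one vote to each $i$ for which $Y_i=\frac1N\sum_k\sigma_i^kX_k$ satisfies $|Y_i|>\eta/8$.

*Step 2.* Return the indices with more than $r/2$ votes. If there are more than $N$ of them, return the empty set.

If $x=y$, the algorithm returns the empty set at no cost.

**PROPOSITION 3.2** *Algorithm TEST uses $2rN$ evaluations and returns at most $N$ indices. With probability at least $1-me^{-0.08r}$, these include every $i$ with $\|g_i\|\ge\eta$.*

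*Proof* Consider one trial. Given $\xi$, the variables $\sigma_i^kX_k$ are independent and identically distributed. By Proposition 3.1(ii), their mean differs from $\langle g_i,\xi_i\rangle$ by at most $\sqrt mLh\|\xi\|^2$. Each $v^k$ is unconditionally standard Gaussian, so Proposition 3.1(iii) gives $E\,\mathrm{Var}(Y_i\mid\xi)\le L^2\ell^2/N$. Therefore

$$E|Y_i-\langle g_i,\xi_i\rangle|\le \frac{L\ell}{\sqrt N}+\sqrt mLhn\le\frac{\eta}{160},$$

and this error exceeds $\eta/16$ with probability at most $0.1$.

The variable $\langle g_i,\xi_i\rangle$ is centered Gaussian with variance $\|g_i\|^2$. If $\|g_i\|\ge\eta$, its modulus exceeds $\eta/4$ with probability at least $0.8$, so $i$ gets a vote with probability at least $0.7$. If $\|g_i\|\le\eta/32$, its modulus exceeds $\eta/16$ with probability at most $0.05$, so $i$ gets a vote with probability at most $0.15$.

By Hoeffding's inequality, outside an event of probability $me^{-0.08r}$, every index of the first kind has a majority and no index of the second kind has one. In that case Proposition 3.1(i) shows that at most $(32L\ell/\eta)^2\le N$ indices have a majority, so all of them are returned. ∎

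## 4 TRACKING OF THE GRADIENT

Now suppose that points $x^0,x^1,\dots$ are presented one at a time, with

$$\|x^k-x^{k-1}\|_1\le\eta/L. \tag{2}$$

Each point may depend on all earlier computations. We store a vector $\hat g$ whose blocks are partial gradients computed at past points. To *refresh* block $i$ at time $k$ means to set $\hat g_i=\nabla_if(x^k)$.

**Algorithm TRACK**

*Data.* A tolerance $\eta$, a horizon $\bar k\ge1$ and $r=\lceil13\ln(2m\bar k/\delta)\rceil$. Let $2^J$ be the largest power of two not exceeding $\max\{1,\sqrt{m/r}\}$, and set $\eta_j=2^{(j-J)/3}\eta/8$.

*Step 0.* At time $0$, refresh all blocks.

*Step 1.* At time $k\ge1$, refresh all blocks if $2^J$ divides $k$. Otherwise, for every $j\ge0$ such that $2^j$ divides $k$, refresh the blocks returned by TEST$(x^{k-2^j},x^k,\eta_j)$.

**THEOREM 4.1** *Suppose that Assumption 1 and (2) hold. Up to time $k\le\bar k$, Algorithm TRACK uses at most $m+Ck\sqrt{mr}$ evaluations. With probability at least $1-\delta$,*

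$$\|\hat g-\nabla f(x^k)\|_\infty\le\eta\quad\text{at every time }k\le\bar k. \tag{3}$$

*Proof* There are at most $2\bar k$ tests, and each uses fresh randomness after its endpoints are known. By Proposition 3.2, with probability at least $1-\delta$ no test misses a block whose change reaches its tolerance. Assume this event.

Fix $i$ and $k$, and let $a\le k$ be the last time at which block $i$ was refreshed. No multiple of $2^J$ lies in $(a,k]$. Hence $[a,k]$ can be divided into intervals of the form $[p2^j,(p+1)2^j]$, with $p$ an integer and $j<J$, using at most two intervals of each length. Each was tested at a time in $(a,k]$, and the test did not return $i$. Thus

$$\|\nabla_if(x^k)-\nabla_if(x^a)\|\le2\sum_{j<J}\eta_j\le\eta.$$

By (2), a test at level $j$, together with its refreshes, costs at most $Cr4^j2^{2(J-j)/3}$. There are at most $k/2^j$ such tests. The total cost is therefore at most

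$$m+\frac{km}{2^J}+Ckr2^J\sum_{j<J}2^{-(J-j)/3}.$$

We have $m/2^J\le2\sqrt{mr}$. If $J=0$ the sum is empty, and otherwise $r2^J\le\sqrt{mr}$. This proves the bound. ∎

## 5 A GAUSS–SOUTHWELL ALGORITHM

As in [9], we leave the operation performed on the selected block unspecified, and require only a descent property.

**Condition 1** There is $\gamma\in(0,1]$ such that the operation on block $i$ takes $x$ to a point $x^+$, differing from $x$ only in that block, with

$$f(x)-f(x^+)\ge\gamma\max\{\|\nabla_if(x)\|^2/L,\ L\|x^+-x\|^2\}.$$

The gradient step $x_i^+=x_i-\nabla_if(x)/L$ satisfies this with $\gamma=1/2$. Exact block minimization satisfies it with $\gamma=\mu/(2L)$ if $f$ is $\mu$-strongly convex in each block. Algorithm LS of [9] along $-\nabla_if$ also satisfies it, with $\gamma$ depending on $L$ and on the line search parameters, because (1) bounds its stepsize away from zero.

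**Algorithm 1**

*Data.* $x^0$, $\varepsilon>0$, $\Delta\ge f(x^0)-\inf f$ and $K=L\Delta/\varepsilon^2$.

*Step 0.* Set $x=x^0$. Start TRACK with $\eta=\varepsilon/4$ and $\bar k=\lceil12K/\gamma\rceil$.

*Step 1.* Choose $i$ maximizing $\|\hat g_i\|$. If $\|\hat g_i\|\le3\varepsilon/4$, return $x$.

*Step 2.* Compute $x^+$ by the operation on block $i$. Divide $[x,x^+]$ into $\max\{1,\lceil4L\|x^+-x\|/\varepsilon\rceil\}$ equal steps and present them to TRACK, stopping with failure if the horizon would be exceeded. Set $x=x^+$ and go to Step 1.

**THEOREM 5.1** *Suppose that Assumption 1 and Condition 1 hold and that $K\ge1$. Algorithm 1 spends at most*

$$m+C\,\frac K\gamma\sqrt{m\ln\frac{mK}{\gamma\delta}}$$

*evaluations on block selection. With probability at least $1-\delta$:*

(i) *every updated block satisfies $\|\nabla_if(x)\|\ge\frac12\|\nabla f(x)\|_\infty$;*

(ii) *an $\varepsilon$-stationary point is returned after at most $4K/\gamma$ operations.*

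*With gradient steps, the same bound holds for the total number of evaluations.*

*Proof* The cost follows from Theorem 4.1, and a gradient step adds one evaluation.

Assume (3). A returned point is then $\varepsilon$-stationary. An updated block has $\|\nabla_if(x)\|>\varepsilon/2$, so that

$$\|\nabla f(x)\|_\infty\le\|\hat g_i\|+\varepsilon/4\le\|\nabla_if(x)\|+\varepsilon/2\le2\|\nabla_if(x)\|.$$

This proves (i). Using the first term in Condition 1, and then the geometric mean of the two terms, we get

$$f(x)-f(x^+)\ge\frac{\gamma\varepsilon^2}{4L},\qquad f(x)-f(x^+)\ge\frac{\gamma\varepsilon}2\|x^+-x\|.$$

Hence there are at most $4K/\gamma$ operations, of total length at most $2\Delta/(\gamma\varepsilon)$. They generate at most $4K/\gamma+8K/\gamma$ steps of TRACK, so the horizon is never exceeded. ∎

## 6 AN ACCELERATED ALGORITHM FOR CONVEX FUNCTIONS

In this section $f$ is convex, with a minimizer $x^*$ and minimum value $f^*$. After a translation we assume $x^0=0$ and $\|x^*\|_1\le R$. We set $\lambda=L/\sqrt m$.

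By Theorem 4.1, about $\sqrt m$ greedy steps cost as much as one full gradient, up to logarithms. We use these steps to minimize approximately

$$\Phi(x)=f(x)+\tfrac\lambda2\|x-y\|_1^2.$$

**Algorithm PROX$(y,\tau)$**

*Step 0.* Set $x=y$ and $\eta=LR$.

*Step 1.* Start TRACK at $x$ with tolerance $\eta$ and horizon $\lceil1800\sqrt m\rceil$. Set $s=\eta/(2L)$.

*Step 2.* Write $u=x-y$ and $\rho=\lambda\|u\|_1$. As long as one of the following moves applies, perform it and update $\hat g$, $u$ and $\rho$, stopping with failure if the horizon would be exceeded:

(a) if $\|\hat g_i\|>\rho+2\eta$ for some $i$, replace $x_i$ by $x_i-s\hat g_i/\|\hat g_i\|$;

(b) if $\rho\ge6\eta$ and $\langle\hat g,u\rangle>-(\rho-2\eta)\|u\|_1$, replace $x$ by $x-su/\|u\|_1$.

*Step 3.* If $\rho\ge6\eta$ or $65\eta^2\le\lambda\tau$, return $x$. Otherwise halve $\eta$ and go to Step 1.

**PROPOSITION 6.1** *Suppose that $f(y)-f^*\le2LR^2$ and that (3) holds for every run of TRACK. Then PROX returns a point $x$ such that $f(x)\le f(y)$ and*

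$$\langle\nabla f(x),y-x\rangle\ge\frac{\|\nabla f(x)\|_\infty^2}{8\lambda}-\tau. \tag{4}$$

*Proof* By (1) and (3), move (a) changes $f$ by at most $-s(\rho+\eta)+Ls^2/2$. It changes the penalty by at most $s\rho+\lambda s^2/2$.

In move (b) we have $\|u\|_1>s$. It changes $f$ by at most $s(\rho-\eta)+Ls^2/2$ and the penalty by $-s\rho+\lambda s^2/2$.

Since $\lambda\le L$, each move lowers $\Phi$ by at least $\eta^2/(4L)$. In particular, $f(x)\le\Phi(x)\le\Phi(y)=f(y)$.

Let $g=\nabla f(x)$. By convexity,

$$\Phi(x)-\inf\Phi\le\langle g,u\rangle+\frac{\rho^2}{2\lambda}+\frac{\|g\|_\infty^2}{2\lambda}\le\frac{(\|g\|_\infty+\rho)^2}{2\lambda}. \tag{5}$$

Initially $\rho=0$, and (1) gives $\|g\|_\infty^2\le2L(f(y)-f^*)\le4\eta^2$. At the end of Step 2 we have $\|g\|_\infty\le\rho+3\eta$. Just before $\eta$ is halved, we therefore have $\rho<6\eta$ and $\|g\|_\infty<9\eta$. Thus (5) is at most $450\eta^2/\lambda$ at every entry to Step 1, and each execution of Step 2 makes at most $1800L/\lambda=1800\sqrt m$ moves.

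If the algorithm returns with $\rho\ge6\eta$, then $\|g\|_\infty\le3\rho/2$. As (b) does not apply,

$$-\langle g,u\rangle\ge(\rho-3\eta)\frac\rho\lambda\ge\frac{\rho^2}{2\lambda}\ge\frac{\|g\|_\infty^2}{8\lambda}.$$

If it returns with $\rho<6\eta$, then

$$\langle g,u\rangle+\frac{\|g\|_\infty^2}{8\lambda}\le\Big(54+\frac{81}8\Big)\frac{\eta^2}\lambda\le\tau.$$

In both cases (4) holds. ∎

The outer iteration follows the accelerated proximal scheme of [13], with a dual averaging step [14] suited to the block norm. Define

$$P(w)=\ln\sum_i\cosh\|w_i\|.$$

The Hessian of $\cosh\|\cdot\|$ is bounded by $\cosh\|\cdot\|$ times the identity. It follows by direct calculation that

$$\|\nabla P\|_1\le1,\quad \langle\nabla^2P\,g,g\rangle\le\|g\|_\infty^2,\quad P(0)=\ln m,\quad P(w)\ge\|w\|_\infty-\ln2. \tag{6}$$

**Algorithm 2**

*Data.* $T=\lceil(32\lambda R^2\ln(2m)/\varepsilon)^{1/2}\rceil$, $\tau=\varepsilon/(2T)$, $a_k=k/(8\lambda R)$ and $A_k=a_1+\dots+a_k$.

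*Step 0.* Set $x^0=z^0=w^0=0$ and $A_0=0$.

*Step 1.* For $k=1,\dots,T$ set

$$y^k=\frac{A_{k-1}x^{k-1}+a_kz^{k-1}}{A_k},\qquad x^k=\mathrm{PROX}(y^k,\tau),\qquad g^k=\nabla f(x^k),$$

$$w^k=w^{k-1}+a_kg^k,\qquad z^k=-R\nabla P(w^k).$$

**THEOREM 6.2** *Suppose that $f$ is convex and satisfies Assumption 1, that $\|x^*-x^0\|_1\le R$, and that $\kappa=LR^2/\varepsilon\ge1$. Divide the failure probability $\delta$ equally among the possible runs of TRACK. Then Algorithm 2 uses at most*

$$C\,(m+m^{3/4}\sqrt\kappa)\,\ln^2(m\kappa/\delta)$$

*evaluations, and $f(x^T)-f^*\le\varepsilon$ with probability at least $1-\delta$.*

*Proof* Assume that (3) always holds. Since $\|z^k\|_1\le R$, inequality (1) gives $f(z^k)-f^*\le2LR^2$. By induction, using convexity and $f(x^k)\le f(y^k)$, the same bound holds at every $x^k$ and $y^k$. Thus Proposition 6.1 applies at each iteration.

Convexity gives

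$$A_k(f(x^k)-f^*)-A_{k-1}(f(x^{k-1})-f^*)\le A_k\langle g^k,x^k-y^k\rangle+a_k\langle g^k,z^{k-1}-x^*\rangle. \tag{7}$$

From (6) we have

$$a_k\langle g^k,z^{k-1}\rangle\le R\big(P(w^{k-1})-P(w^k)\big)+\tfrac R2a_k^2\|g^k\|_\infty^2,$$

and also $-\langle w^T,x^*\rangle\le R(P(w^T)+\ln2)$. Therefore

$$\sum_ka_k\langle g^k,z^{k-1}-x^*\rangle\le R\ln(2m)+\tfrac R2\sum_ka_k^2\|g^k\|_\infty^2.$$

Since $Ra_k^2/2\le A_k/(8\lambda)$, summing (7) and using (4) yields

$$f(x^T)-f^*\le\frac{16\lambda R^2\ln(2m)}{T^2}+T\tau\le\varepsilon.$$

For the cost, put $\Lambda=\ln(m\kappa/\delta)$. We have $T\le C(1+m^{-1/4}\sqrt{\kappa\Lambda})$. Since $L^2R^2/(\lambda\tau)=2\sqrt m\,\kappa T$, each call of PROX starts TRACK at most $C\Lambda$ times. Consequently $r\le C\Lambda$, and by Theorem 4.1 each run costs at most $Cm\sqrt\Lambda$. The gradients $g^k$ add $mT$ evaluations. Multiplying these bounds proves the assertion. ∎

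## 7 LOWER BOUNDS

Let all blocks have dimension $d$, and let $x^0=0$. We denote by $\mathcal F$ the class of functions with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. These functions satisfy Assumption 1.

A *method* chooses queries $(b,x)$ as measurable functions of the past answers and of a random seed, and receives $\nabla_bf(x)$. It *succeeds with $Q$ queries* if, for every $f\in\mathcal F$, it makes at most $Q$ queries and returns an $\varepsilon$-stationary point with probability at least $2/3$.

A *span method* takes its query points and its output in the linear span of the partial gradients already received, regarded as vectors of $R^n$. Cyclic, random and greedy block gradient methods are of this type, including greedy rules based on past iterates.

**THEOREM 7.1** *There are absolute constants $c,K_0>0$ with the following property. For every $m\ge2$ and $K=L\Delta/\varepsilon^2\ge K_0$, and for $d$ sufficiently large in terms of $m$ and $K$, any method that succeeds with $Q$ queries satisfies:*

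(i) $Q\ge c(m+\sqrt m\,K)$;

(ii) $Q\ge c\,mK$, *if the method is deterministic or is a span method.*

*Assertion* (ii) *remains true if each query also returns $f(x)$.*

The proof uses a chain of directions placed in unknown blocks. Each direction becomes a descent direction only after the preceding one has been followed. For (i), this activation takes place through a staircase with $m$ small steps. Each step carries independent noise, which masks the information obtained by probing.

### 7.1 The Chain Function

Fix integers $M,T\ge1$ and set $t=1+9\sqrt M$. We use three scalar functions.

- The function $\varphi$ is odd. Its derivative equals $1$ on $[0,1]$, decreases linearly to $0$ on $[1,2]$, and then vanishes.
- The function $H$ is odd. Its derivative vanishes on $[0,\frac12]$, increases linearly to $1$ on $[\frac12,1]$, equals $1$ on $[1,t]$, decreases linearly to $0$ on $[t,t+1]$, and then vanishes.
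- The function $\psi$ equals $0$ for $s\le0$, equals $3s^2-2s^3$ on $[0,1]$, and equals $1$ for $s\ge1$.

Thus $|\varphi|\le3/2$ and $|H|\le t$. For $l=1,\dots,M$ put

$$S_l(s)=\frac1M\,\psi\Big(\frac{\sqrt M}{9}(|s|-1)-l+1\Big).$$

Then $S_l(s)=0$ for $|s|\le1$ and $S_l(s)=1/M$ for $|s|\ge t$. At any point, at most one derivative $S_l'$ is nonzero. Moreover $|S_l'|\le1/(6\sqrt M)$, and $|S_l''|\le1/3$ wherever it exists.

For scalar variables $z_i$ and $y_{ilb}$, with $1\le i\le T$ and $1\le l,b\le M$, define

$$B_{il}=\varphi(z_i)+\frac1M\sum_{b}\varphi(My_{ilb}),$$

$$F(z,y)=-\sum_{i=1}^T\Big[H(z_i)+\sum_lS_l(z_{i-1})B_{il}\Big],$$

where $z_0=t$ is a constant.

**PROPOSITION 7.2** *The gradient of $F$ is bounded and $6$-Lipschitz, $F(0)=0$, and $|F|\le13T\sqrt M$. If $|z_T|<t$, there is an index $i$ such that $|z_i|<t$ and $\partial F/\partial z_i\le-1/2$.*

*Proof* The function $F$ is continuously differentiable and piecewise polynomial, with bounded gradient. The bound on $|F|$ follows from $|B_{il}|\le3$.

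Consider the Hessian of $\sum_lS_l(z_{i-1})B_{il}$. Its diagonal entries have modulus at most $1$. Its other nonzero entries lie in the row and column of $z_{i-1}$, where they form a vector of norm at most $\sqrt{M+1}/(6\sqrt M)\le1$. Hence this Hessian has norm at most $2$. Each variable occurs in at most two such terms, and $|H''|\le2$. This gives the Lipschitz constant $6$.

For the first $i\ge1$ with $|z_i|<t$ we have $\sum_lS_l(z_{i-1})=1$. Therefore

$$\frac{\partial F}{\partial z_i}=-H'(z_i)-\varphi'(z_i)-\sum_lS_l'(z_i)B_{i+1,l}\le-1+\frac12,$$

where the last sum is absent if $i=T$. ∎

The functions $f$ built from $F$ will have a $30$-Lipschitz gradient and satisfy $f(0)-\inf f\le13T\sqrt M$. We will show that finding a $\frac18$-stationary point of $f$ is expensive. This suffices, because the rescaled function

$$x\mapsto\frac{1920\,\varepsilon^2}{L}\,f\Big(\frac{Lx}{240\,\varepsilon}\Big)$$

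has an $L$-Lipschitz gradient, and its $\varepsilon$-stationary points correspond to the $\frac18$-stationary points of $f$. It belongs to $\mathcal F$ when

$$T=\Big\lfloor\frac{K}{25000\sqrt M}\Big\rfloor. \tag{8}$$

We take $K_0=500\cdot25000$.

We also record an elementary estimate. Suppose that $T\ge500$ successive stages each take more than $m/2$ queries with conditional probability at least $0.3$, given the past. The number of such stages dominates a binomial variable with parameters $T$ and $0.3$. By Chebyshev's inequality it exceeds $T/5$ with probability at least $1-21/T$. Hence

$$\Pr\{\text{all }T\text{ stages end within }mT/10\text{ queries}\}\le0.05. \tag{9}$$

### 7.2 Deterministic Methods and Span Methods

*Proof of Theorem 7.1(ii)* Take $M=1$, so that $T\ge500$ in (8). Let $f(x)=F(z,0)$ with $z_i=\langle u_i,x\rangle$, where $u_1,\dots,u_T$ are orthonormal and $u_i$ is supported in a block $\beta_i$. By Proposition 7.2, $z_T=0$ implies $\|\nabla f(x)\|_\infty\ge1/2$.

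If $z_i=\dots=z_T=0$, then $\partial F/\partial z_k=0$ for $k>i$. At such a point, $f(x)$ and every $\nabla_bf(x)$ with $b\ne\beta_i$ are determined by $u_1,\dots,u_{i-1}$.

For a deterministic method, count the output as one more query and suppose that $Q+1\le T(m-1)$. Adding dummy queries if necessary, divide the run into $T$ stages of $m-1$ queries. In stage $i$, answer as if $z_i=\dots=z_T=0$ and $b\ne\beta_i$. At the end of the stage, choose as $\beta_i$ a block not queried during it. Choose $u_i$ in that block, orthogonal to the earlier $u_k$ and to all points queried so far. This is possible for $d\ge mT$. All answers are correct for the resulting $f$, and the output has $z_T=0$. Success therefore requires $Q\ge T(m-1)$.

For a span method, choose the $\beta_i$ independently and uniformly, and let $u_i$ be the $i$th coordinate vector of block $\beta_i$. Let stage $i$ end at its first query of block $\beta_i$. By induction, the query points of stage $i$ lie in the span of $u_1,\dots,u_{i-1}$. Until the stage ends, its answers do not depend on $\beta_i$. Thus it takes more than $m/2$ queries with conditional probability at least $1/2$. The output has $z_T=0$ unless all stages have ended, so (9) gives $Q>mT/10$. ∎

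### 7.3 Randomized Methods

The next proposition bounds the information available during one stage.

**PROPOSITION 7.3** *Let $\beta$ be uniform in $\{1,\dots,m\}$, and let $u\in R^n$ be standard Gaussian in block $\beta$ and zero elsewhere. Let $V_l=u+W_l$ for $l=1,\dots,m$, where the $W_l$ are standard Gaussian vectors, independent of each other and of $(\beta,u)$.*

*In each of $q=\lfloor m/2\rfloor$ rounds, a deterministic player adaptively chooses $(b,l,x)$. The player then observes $\langle V_l,x\rangle$ and block $b$ of all of $V_1,\dots,V_m$. With probability at least $0.3$, the player never chooses $b=\beta$.*

*Proof* Let $V=(V_1,\dots,V_m)$, and let $I$ be the set of chosen blocks. The observations are linear measurements of $V$, whose directions span a subspace $Z=Z_1\times\dots\times Z_m$. Each $Z_l$ is the orthogonal sum of the blocks in $I$ and of a subspace $Z_l'$ supported outside $I$. Moreover $\sum_l\dim Z_l'\le q$.

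Fix $(\beta,u)$ and put $\mu=(u,\dots,u)$. Orthonormalize the measurement directions in the order in which they are chosen. Given the past, the observation along a new unit direction $e$ has distribution $N(\langle\mu,e\rangle,1)$. Hence the density of the observations, relative to the case $\mu=0$, is

$$\Gamma=\exp\big(\langle\Pi\mu,V\rangle-\tfrac12\|\Pi\mu\|^2\big),$$

where $\Pi$ is the orthogonal projector onto $Z$. The required probability equals $E_0[\mathbf 1_{\{\beta\notin I\}}\Gamma]$, where under $E_0$ the vector $V$ is standard Gaussian and independent of $(\beta,u)$.

Under $E_0$, condition on $V$, which fixes $I$ and $Z$. For $\beta\notin I$, the mean of $\langle\Pi\mu,V\rangle$ over $u$ is zero. The mean of $\|\Pi\mu\|^2$ is the sum over $l$ of the traces of the $\beta$th diagonal blocks of the projectors onto $Z_l'$. Summed over $\beta\notin I$, these traces give $\sum_l\dim Z_l'\le q$. Jensen's inequality now yields

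$$E_0[\mathbf 1_{\{\beta\notin I\}}\Gamma\mid V]\ge\frac{m-|I|}{m}\exp\Big(-\frac q{2(m-|I|)}\Big)\ge\frac{e^{-1/2}}2>0.3.\qquad∎$$

Now take $M=m$. The *data of stage $i$* consist of a uniform index $\beta_i$, a vector $u_i$ supported in block $\beta_i$, and vectors $w_{ilb}$ supported in block $b$. Their entries within these blocks are $N(0,1/d)$, and all choices are independent. Let $U$ be the matrix with these vectors as rows, so that $Ux=(z,y)$ with

$$z_i=\langle u_i,x\rangle,\qquad y_{ilb}=\langle w_{ilb},x\rangle.$$

To bound the effective size of the queries, define $\rho:R^n\to R^n$ block by block:

$$\rho(x)_b=2R\,\varphi\Big(\frac{\|x_b\|}{2R}\Big)\frac{x_b}{\|x_b\|}.$$

This map leaves blocks of norm at most $2R$ unchanged, and every block of its image has norm at most $3R$. It is $1$-Lipschitz, with a $C/R$-Lipschitz Jacobian. Set

$$f(x)=F(U\rho(x))+\sum_b(\|x_b\|-R)_+^2. \tag{10}$$

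Let $G=\max\{1,\sup\|\nabla F\|\}$, and let $\mathcal E$ be the event that $UU^{\mathrm T}$ is within $1/(8G)$ of the identity in operator norm. The number of rows of $U$ does not depend on $d$, so $\Pr(\mathcal E)\to1$ as $d\to\infty$.

**PROPOSITION 7.4** *There is $R$, depending only on $m$ and $T$, such that on $\mathcal E$ the following statements hold:*

(i) *$\nabla f$ is $30$-Lipschitz and $f(0)-\inf f\le13T\sqrt m$;*

(ii) *if $|\langle u_T,\rho(x)\rangle|<t$, then $\|\nabla f(x)\|_\infty>1/8$.*

*Proof* On $\mathcal E$ we have $\|U\|<2$. The Lipschitz constant of $\nabla f$ is at most $24+CG/R+2$. Choose $R\ge24Gt$ so large that this is at most $30$. The bound on the gap follows from Proposition 7.2.

For (ii), if some $\|x_b\|\ge2R$, then $\|\nabla_bf(x)\|\ge2R-2G>1$. Otherwise $\rho$ is the identity near $x$. Take $i$ from Proposition 7.2 and let $b=\beta_i$. Then

$$\nabla_bf(x)=(U^{\mathrm T}\nabla F)_b+\alpha x_b,$$

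where $\alpha\ge0$, and $\alpha=0$ if $\|x_b\|\le R$.

Suppose that $\|\nabla_bf(x)\|\le1/8$. Then $\alpha\|x_b\|\le3G$, so $\alpha\le3G/R$. It follows that

$$\langle\nabla f(x),u_i\rangle=\langle\nabla F,Uu_i\rangle+\alpha z_i\le-\frac12+\frac18+\frac{3Gt}R\le-\frac14.$$

This is impossible, since $u_i$ is supported in block $b$ and $\|u_i\|<2$. ∎

*Proof of Theorem 7.1(i)* Define $T$ by (8) with $M=m$. Suppose first that $T\ge500$ and $Q\le mT/10$. Fix the random seed of the method. We compare its run on (10) with an auxiliary run.

*The auxiliary run.* This run proceeds in stages, and stage $i$ ends at its first query of block $\beta_i$. During stage $i$, the data of all earlier stages are *disclosed*. So are the vectors $w_{ilb}$ for the blocks $b$ already queried in this stage. All other rows of $U$ are *hidden*.

A query $(b,x)$ is answered with $\nabla_b\hat f(x)$, where $\hat f$ is obtained from (10) by three changes in $F$:

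- the summands of index greater than $i$ are deleted;
- the term $H(z_i)$ is deleted;
- $\varphi$ is replaced by the identity wherever its argument comes from a row that is hidden when the query is made.

We treat the output as query $Q+1$. Afterwards we query the blocks cyclically at $0$ until all stages have ended.

*Length of the stages.* When stage $i$ starts, its data are independent of the past. Put $V_l=u_i+\sum_bw_{ilb}$. During this stage, $\hat f(x)$ is the sum of a function determined by the disclosed data and of

$$-\sum_lS_l(z_{i-1})\langle V_l,\rho(x)\rangle.$$

Here $z_{i-1}$ is determined by $x$ and the disclosed data, and at most one $S_l'(z_{i-1})$ is nonzero. Hence $\nabla_b\hat f(x)$ can be computed from the disclosed data, block $b$ of all the $V_l$, and a single number $\langle V_l,\rho(x)\rangle$. For $b\neq\beta_i$, block $b$ of $V_l$ is the newly disclosed vector $w_{ilb}$.

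After multiplying the vectors by $\sqrt d$, the method therefore acts as a player in Proposition 7.3 until it chooses $\beta_i$. By (9), with probability at least $0.95$ the row $u_T$ is still hidden after $Q$ queries.

*Agreement of the two runs.* Call a query $(b,x)$ *regular* if $|\langle v,\rho(x)\rangle|<1/(2m)$ for every hidden row $v$. At a regular query, $f$ and $\hat f$ coincide near $x$. The two runs thus agree as long as the queries are regular.

Fix a row $v$ and condition on all other data, including the indices $\beta_i$. While $v$ is hidden, the auxiliary run depends on it only through its inner products with the points $\rho(x)$. Orthonormalize the components of these points in the block of $v$, in the order of the queries. Each new coordinate of $v$ is conditionally $N(0,1/d)$.

Among the first $Q+1$ queries, consider those made while $v$ is hidden. The squared norm of the projection of $v$ on the span of their components has mean at most $(Q+1)/d$. These components have norm at most $3R$. By Markov's inequality, $v$ causes an irregular query with probability at most $36m^2R^2(Q+1)/d$.

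There are $T(m^2+1)$ rows. For large $d$, the probability of an irregular query among the first $Q+1$ is therefore at most $0.01$, and $\Pr(\mathcal E)\ge0.99$.

*Conclusion.* Suppose that $\mathcal E$ holds, that these queries are regular, and that $u_T$ is hidden after $Q$ queries. By Proposition 7.4, the output is not $\frac18$-stationary. Thus, also after averaging over the seed,

$$\Pr\{\mathcal E\text{ holds and the method succeeds}\}\le0.06.$$

On $\mathcal E$ the rescaled function belongs to $\mathcal F$, so this probability must be at least $\frac23\cdot0.99$. The contradiction shows that $Q>mT/10\ge c(m+\sqrt m\,K)$.

It remains to consider $T<500$, in which case $\sqrt m\,K\le Cm$. Take $f(x)=\frac L2\|x-a\|^2$, where $a$ is supported in a uniformly chosen block $\beta$ and $\|a\|=3\varepsilon/L$. This function belongs to $\mathcal F$. The sets of $\varepsilon$-stationary points for different $\beta$ are disjoint, and a query with $b\ne\beta$ returns $Lx_b$. For a fixed seed, the method succeeds for at most $Q+1$ values of $\beta$. Hence $Q\ge2m/3-1\ge m/6$, which completes the proof. ∎

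## 8 COMPUTATIONAL ASPECTS AND OPEN QUESTIONS

For $K\ge K_0$ and large blocks, Theorems 5.1 and 7.1 determine the randomized complexity of finding an $\varepsilon$-stationary point from partial gradients, within a factor $O(\sqrt{\ln(mK)})$. Theorem 7.1 also shows that the exact Gauss–Southwell rule, with its $O(mK)$ evaluations, is optimal among deterministic methods up to a constant.

These results measure information. The numerical constants are large and have not been optimized. Each probe needs $O(n)$ arithmetic operations, and its query points differ from the iterate in every block. Stored residuals, which often make partial gradients cheap, cannot be reused directly at those points. We therefore make no claim about running times.

The lower bounds use blocks of large dimension, and Theorem 7.1(i) does not cover methods that also use function values. We have not determined the optimal number of partial derivative evaluations for scalar blocks, nor whether the exponent $3/4$ in Theorem 6.2 can be lowered.
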